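# The storage cost of perfect precision in mining data streams for frequent patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A miner that can store only part of a data stream may be asked for perfect precision or for perfect recall, with a small loss on the other criterion outside a support margin $\varepsilon$. The usual solution stores a window and biases the support threshold. It takes $O(d^2/\varepsilon^2)$ bits for transactions of size $d$, whichever criterion is chosen. We ask how much storage is needed when the miner reads $n$ independent transactions and appends patterns to its output as it goes. The threshold, the risk and the tolerated loss are fixed, the last two small enough.

Perfect recall takes only $O(d\log d/\varepsilon^2)$ bits. For perfect precision we determine the worst-case storage up to a constant factor, when $\varepsilon$ is below a small constant and at least a fixed power of $(\log n)/d$. For itemsets it is $\Theta\big(d^2\log\log n/(\varepsilon^2\log n)\big)$, for $n$ ranging from a polynomial in $d/\varepsilon$ to $2^{\Omega(d)}$. For sequential patterns it is $\Theta(d^2/\varepsilon^2)$, for $n$ ranging from the window length to $2^{\Omega(d/\log d)}$. Thus a longer stream can replace storage for itemsets, but not for sequences. The saving for itemsets survives slow drifts, and a single abrupt drift can remove it.

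*Keywords:* Data streams; Frequent patterns; Precision; Recall; Space lower bounds

## 1. Introduction

Transaction logs, click streams and network traces arrive faster than they can be kept. A miner looking for their frequent patterns must decide what to remember, and its answer must hold for the source of the data, beyond the part remembered.

Laur, Nock, Symphor and Poncelet [1] let the user choose one kind of error to exclude. They store a window, then raise the support threshold to exclude false positives, or lower it to exclude false negatives. They give an example on which their bias cannot be much reduced. They leave open whether a compact data structure could replace the window and still retain the truly frequent patterns. Their experiments also lead them to suspect that sequential patterns are harder than itemsets.

Lower bounds for itemset sketches [2] seem to close the first question, since no summary that answers all support queries is much smaller than a sample. But a miner does not need such a summary. It can report some patterns, erase its memory, and use the next part of the stream to report others. The storage it needs may therefore depend on the length $n$ of the stream.

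We determine this dependence for perfect precision. The table gives our results for itemsets over $d$ items, and for sequences of length at most $d$ over four items.

| Goal | Patterns | Bits stored | Stream length |
|---|---|---|---|
| Either, by a stored window [1] | both | $O(d^2/\varepsilon^2)$ | $n\ge Cd/\varepsilon^2$ |
| Perfect recall | both | $O(d\log d/\varepsilon^2)$ | $n\ge Cd/\varepsilon^2$ |
| Perfect precision | itemsets | $\Theta\left(\dfrac{d^2\log\log n}{\varepsilon^2\log n}\right)$ | $(Cd/\varepsilon)^3\le n\le e^{cd}$ |
| Perfect precision | sequences | $\Theta(d^2/\varepsilon^2)$ | $Cd/\varepsilon^2\le n\le e^{cd/\ln d}$ |

The threshold $\theta$, the risk $\delta\le1/3$ and the tolerated loss $0<\gamma\le(1-\theta)/8$ are fixed. The last two lines assume $(\ln n/d)^\kappa\le\varepsilon\le c$, for an arbitrary fixed $\kappa\ge1$. They are our main results, and their lower bounds hold for every data structure, whatever its running time.

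Section 2 defines the model. Section 3 gives the miners, their optimality and their behavior under drift. Section 4 compares our results with earlier ones, and Section 5 concludes. The Appendix constructs the hard distributions. The paper is theoretical and reports no experiments.

## 2. Problem statement

Let $X$ be a finite domain, where $T\le x$ means that $T$ generalizes $x$. A set of $m^*$ *candidate* patterns of $X$ is fixed in advance, and $\Lambda=\ln m^*$. For a distribution $\mathscr D$ on $X$, put
$$\rho(T)=\mathscr D\{x:T\le x\},\qquad X_\theta=X_\theta(\mathscr D)=\{\text{candidates }T:\rho(T)\ge\theta\}.$$
We use two pattern languages. In both, a transaction takes $O(d)$ bits.

- **Itemsets $\mathcal I(d,k)$.** The domain is the set of subsets of $[d]$, ordered by inclusion. The candidates have at most $k$ items, where $1\le k\le d$. Here $\Lambda=\Theta(k\log(2d/k))$ and $\Lambda\ge k\ln2$.
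- **Sequences $\mathcal S(d)$.** The domain is the set of words of length at most $d\ge2$ over four letters, ordered by the subsequence relation. All words are candidates, so $\Lambda=\Theta(d)$.

**Definition 1.** A *miner with storage $M$* reads $x_1,\dots,x_n$ once and keeps a state of $M$ bits. At step $t$ it computes a new state and a possibly empty *batch* of candidates, as arbitrary functions of $t$, the current state, $x_t$ and a random tape. Its *output* $O$ is the union of the batches.

The output cannot be read back or retracted, and a pattern may occur in several batches. Until Section 3.4, the transactions are independent draws from an unknown $\mathscr D$.

As in [1], errors are weighted by $\mathscr D$. Precision is perfect when the false positives have weight zero, and recall is perfect when the false negatives have weight zero. Given a margin $\varepsilon$ and a tolerated loss $\gamma$, the two tasks are
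$$\textbf{(P)}\qquad \mathscr D(O\setminus X_\theta)=0\quad\text{and}\quad\mathscr D(X_{\theta+\varepsilon}\setminus O)\le\gamma,$$
$$\textbf{(R)}\qquad \mathscr D(X_\theta\setminus O)=0\quad\text{and}\quad\mathscr D(O\setminus X_{\theta-\varepsilon})\le\gamma.$$
A miner *solves* a task if, for every $\mathscr D$, it meets the requirement with probability at least $1-\delta$. We write $M_{\rm P}$ for the least storage that solves (P).

Throughout, $L=\lceil\Lambda+\ln(2/\delta)\rceil$. By Hoeffding's inequality and a union bound, a stored window of $\lceil2L/\varepsilon^2\rceil$ transactions solves (P) with threshold $\theta+\varepsilon/2$, and solves (R) with threshold $\theta-\varepsilon/2$. This is the method of [1].

## 3. Our approach

### 3.1. Perfect recall

For recall, the window never has to be stored whole. We cut it into pieces and mine each one separately, as in the first pass of the Partition algorithm [3].

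**Theorem 1.** *Take any pattern language, $0<\varepsilon\le\theta<1$ and $0<\gamma,\delta\le1/2$. Let*
$$m=\big\lceil2\varepsilon^{-2}\ln(2L/(\gamma\delta))\big\rceil .$$
*If $n\ge2L/\varepsilon^2+m$, then a miner that stores at most $m$ transactions solves* (R).

**Proof.** Read $r=\lceil2L/(\varepsilon^2m)\rceil\le L$ consecutive pieces of length $m$. After each piece, output the candidates whose observed support in it is at least $\theta-\varepsilon/2$.

Except with probability $m^*e^{-rm\varepsilon^2/2}\le\delta/2$, every $T\in X_\theta$ has observed support at least $\theta-\varepsilon/2$ in the $rm$ transactions together. It then reaches this value in some piece, so $X_\theta\subseteq O$.

A candidate outside $X_{\theta-\varepsilon}$ is output with probability at most $re^{-m\varepsilon^2/2}\le\gamma\delta/2$. By Markov's inequality, $\mathscr D(O\setminus X_{\theta-\varepsilon})>\gamma$ has probability at most $\delta/2$. ∎

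For fixed $\gamma$ and $\delta$, the factor $\log m^*$ in the storage has become $\log\log m^*$. The argument has no counterpart for precision, because a later batch can repair an omission but cannot repair a false positive.

### 3.2. Perfect precision for itemsets

Our second miner works in rounds. Each round intersects $h$ transactions to obtain a set $U$, and looks only at subsets of $U$. If these $h$ transactions contain a pattern $T$, then other transactions containing $T$ tend to lack few items of $U$, so they are cheap to store. Expensive transactions are subsampled and reweighted.

Let $2\le h\le d$ be an integer, and set
$$r=\lceil4\theta^{-h}L\rceil,\qquad B=\Lambda+\ln(2r/\delta),\qquad m=\lceil128B/\varepsilon^2\rceil,\qquad w=2d/h,\qquad\lambda=\varepsilon/2 .$$
Each of the $r$ rounds has three steps.

1. Read $h$ transactions and keep their intersection $U$.
2. Read $m$ more transactions. For each one $x$, store $U\setminus x$ with probability $\pi(x)=\min\{1,w/|U\setminus x|\}$, where $\pi(x)=1$ if $U\subseteq x$. Abandon the round, with no output, if the stored sets exceed $C'm(d/h)\log h$ bits. Here $C'$ is a large absolute constant.
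3. Output every candidate $T\subseteq U$ for which
$$\sum_{x\text{ stored},\ T\subseteq x}\ln\Big(1+\frac{\lambda}{\pi(x)}\Big)\ \ge\ \lambda\theta m+B. \tag{1}$$

The stored sets suffice to evaluate (1). Each batch is closed under subsets, so it can be listed by depth-first search.

**Theorem 2.** *In $\mathcal I(d,k)$, let $0<\theta,\varepsilon<1$, $0<\delta\le1/2$ and $n\ge r(h+m)$. This miner stores $O(d+m(d/h)\log h)$ bits, and with probability at least $1-\delta$,*
$$X_{\theta+\varepsilon}\subseteq O\subseteq X_\theta .$$

**Proof.** *Storage.* Encoding the gaps between its elements, a subset of $[d]$ of size $j$ takes $O(1+j\log(4d/j))$ bits. Whether $j\le w$ or $j>w$, the product of this cost and the storing probability is
$$O(1+w\log(4d/w))=O((d/h)\log h).$$
By Markov's inequality, for $C'$ large enough, a round is abandoned with probability at most $1/4$, whatever the transactions are.

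Now fix a round, the set $U$ and a candidate $T\subseteq U$. Imagine step 2 carried out in full. For its $j$th transaction $x$, let $Y_j=1/\pi(x)$ if $x$ is stored and contains $T$, and $Y_j=0$ otherwise. The $Y_j$ are independent with mean $\rho(T)$. The left side of (1) is $\sum_j\ln(1+\lambda Y_j)$.

*No false positives.* If $\rho(T)<\theta$, then $\mathbb E\prod_j(1+\lambda Y_j)\le e^{\lambda\theta m}$. So (1) holds with probability at most $e^{-B}=\delta/(2rm^*)$. A union bound over rounds and candidates gives a risk of at most $\delta/2$.

*No false negatives.* Let $\rho=\rho(T)\ge\theta+\varepsilon$, and let $\mathscr D_T$ be $\mathscr D$ conditioned on containing $T$. With probability at least $\theta^h$, all transactions of step 1 contain $T$. They are then independent draws from $\mathscr D_T$. Writing $a_e=\mathscr D_T\{x:e\notin x\}$, we have
$$\mathbb E_U\,\mathbb E_{x\sim\mathscr D_T}|U\setminus x|=\sum_{e=1}^d(1-a_e)^ha_e\le d/h .$$
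Hence, with probability at least $\theta^h/2$, the set $U$ contains $T$ and satisfies $\mathbb E_{x\sim\mathscr D_T}|U\setminus x|\le w$. For such a $U$,
$$\mathbb EY_j^2=\rho\,\mathbb E_{x\sim\mathscr D_T}[1/\pi(x)]\le2\rho .$$
Since $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, the left side of (1) has mean at least
$$m\lambda\rho(1-\lambda)\ge\lambda\theta m+m\varepsilon^2/4,$$
and variance at most $m\varepsilon^2/2$. We also have $B\le m\varepsilon^2/8$. By Chebyshev's inequality, (1) fails with probability at most $32/(m\varepsilon^2)\le1/4$.

Allowing for abandonment, each round outputs $T$ with probability at least $\theta^h/4$. All rounds miss it with probability at most $e^{-L}\le\delta/(2m^*)$. A last union bound completes the proof. ∎

### 3.3. Optimality

From now on, fix
$$\theta\in(0,1),\qquad\kappa\ge1,\qquad\delta\in(0,1/3],\qquad\gamma\in[0,(1-\theta)/8].$$
All constants, including implied ones, may depend on $\theta$, $\kappa$ and $\delta$.

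**Theorem 3 (itemsets).** *There are $c,C>0$ such that in $\mathcal I(d,k)$, whenever*
$$(C\Lambda/\varepsilon)^3\le n\le e^{ck}\qquad\text{and}\qquad(\ln n/d)^\kappa\le\varepsilon\le c,$$
*we have*
$$M_{\rm P}=\Theta\left(\frac{d\,\Lambda}{\varepsilon^2}\cdot\frac{\log\log n}{\log n}\right).$$

**Theorem 4 (sequences).** *There are $c,C>0$ such that in $\mathcal S(d)$, whenever*
$$Cd/\varepsilon^2\le n\le e^{cd/\ln d}\qquad\text{and}\qquad(\ln n/d)^\kappa\le\varepsilon\le c,$$
*we have $M_{\rm P}=\Theta(d^2/\varepsilon^2)$.*

The languages $\mathcal I(d,d)$ and $\mathcal S(d)$ have transaction sizes and values of $\Lambda$ of the same order, so the window method treats them alike. Yet for a small constant $\varepsilon$ and $n\approx e^{\sqrt d}$, perfect precision takes $\Theta(d^{3/2}\log d)$ bits for itemsets and $\Theta(d^2)$ bits for sequences.

Both lower bounds rest on a large family of distributions in which the frequent patterns of one member are almost never frequent for another. The overlap must be smaller than $1/n$, since a miner can spread its output over $n$ batches. The construction is in the Appendix.

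**Proposition 1.** *There are $c_0,c_1>0$ with the following property. Let $\psi\ge1$ and $(\psi/d)^\kappa\le\varepsilon\le c_0$. Suppose that either*

- *the language is $\mathcal I(d,k)$, $\psi\le c_0k$, and $E=d\Lambda\ln(2\psi)/(\varepsilon^2\psi)$; or*
- *the language is $\mathcal S(d)$, $\psi\le c_0d/\ln d$, and $E=d^2/\varepsilon^2$.*

*Then there is a set $\mathcal W$ of nonempty candidates that all generalize one transaction $\top$. There is also an index set $\mathcal Z$ with $\ln|\mathcal Z|\ge c_1E$ and, for each $Z\in\mathcal Z$, distributions $\mathscr D_Z$ on $X$ and $\nu_Z$ on $\mathcal W$, such that:*

1. *every $T\in\mathcal W$ has weight $\mathscr D_Z(T)\ge\frac{1-\theta}{2}\nu_Z(T)>0$, and support less than $2\theta$ under $\mathscr D_Z$;*
2. *$\nu_Z(X_{\theta+\varepsilon}(\mathscr D_Z))\ge3/4$;*
3. *$\nu_Z(X_\theta(\mathscr D_{Z'}))\le e^{-\psi}/4$ for all $Z'\ne Z$ in $\mathcal Z$.*

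**Proof of Theorems 3 and 4.** *Upper bounds.* The stored window gives the upper bound of Theorem 4. For Theorem 3, apply Theorem 2 with $h=\lfloor\ln n/(4\ln(1/\theta))\rfloor$. For suitable $c$ and $C$ we have
$$2\le h\le d,\qquad h=O(\Lambda),\qquad r=O(n^{1/4}\Lambda),\qquad m=O(\Lambda/\varepsilon^2).$$
Thus $r(h+m)=O(n^{1/4}\Lambda^2/\varepsilon^2)$ is at most $n$, and the storage is as claimed.

*Lower bounds.* Apply Proposition 1 with $\psi=\ln n$, and take a miner with storage $M$ that solves (P). By averaging, we can fix its random tape so that, for at least half of the $Z\in\mathcal Z$, some stream makes it meet (P) for $\mathscr D_Z$. With the tape fixed, a batch is determined by the time, the state and the current transaction. So there are at most $n2^M|X|$ possible batches.

Consider a successful run for $Z$. By property 1, $O\cap\mathcal W\subseteq X_\theta(\mathscr D_Z)$. Also, the missed part of $X_{\theta+\varepsilon}(\mathscr D_Z)$ has $\nu_Z$-mass at most $2\gamma/(1-\theta)\le1/4$. Property 2 then gives $\nu_Z(O)\ge1/2$. Hence some batch $F_Z$ satisfies
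$$\nu_Z(F_Z)\ge\frac1{2n},\qquad F_Z\cap\mathcal W\subseteq X_\theta(\mathscr D_Z).$$
If $F_Z=F_{Z'}$ with $Z\ne Z'$, then $\nu_Z(X_\theta(\mathscr D_{Z'}))\ge1/(2n)$, which contradicts property 3. The batches $F_Z$ are therefore distinct, and
$$n2^M|X|\ge|\mathcal Z|/2 .$$
This gives $M\ge c_1E-O(d)$. For $c$ small enough, the last term is at most $c_1E/2$. ∎

The upper bounds achieve $X_{\theta+\varepsilon}\subseteq O\subseteq X_\theta$, while the lower bounds tolerate a constant loss $\gamma$. So once precision must be perfect, giving up a small constant weight of recall saves at most a constant factor.

### 3.4. Discussion

Suppose now that the transactions are independent with $x_t\sim\mathscr D_t$. Under drift, [1] replaces $\mathscr D$ by the average $\bar{\mathscr D}$ of the distributions in the window, and the same biased thresholds apply. For storage, the kind of drift matters.

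**Theorem 5.** *There are $c,C>0$ such that the following hold in $\mathcal I(d,k)$.*

(a) *Assume the conditions of Theorem 3, and that consecutive distributions are within $\varepsilon/(3n)$ in total variation. Then storage of the order given in Theorem 3 suffices to obtain*
$$X_{\theta+\varepsilon}(\mathscr D_n)\subseteq O\subseteq X_\theta(\mathscr D_n)$$
*with probability at least $1-\delta$.*

(b) *Let $k\ge C$, $d^{-\kappa}\le\varepsilon\le c$, and let $n$ be even. A miner that solves* (P) *for $\bar{\mathscr D}$, on all streams whose distribution changes only at the midpoint, needs $\Omega(d\Lambda/\varepsilon^2)$ bits.*

**Proof.** (a) Run the miner of Section 3.2 with threshold $\theta+\varepsilon/3$ and margin $\varepsilon/3$. A pattern outside $X_\theta(\mathscr D_n)$ has support below this threshold at all times. The argument against false positives therefore applies unchanged.

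Let $\mu=\min_t\mathscr D_t$, taken pointwise. The measure $\mathscr D_n-\mu$ has mass at most $\varepsilon/3$. So every $T\in X_{\theta+\varepsilon}(\mathscr D_n)$ satisfies $\mu\{x:T\subseteq x\}\ge\theta+2\varepsilon/3$. Generate each $x_t$ from the mixture $\mu+(\mathscr D_t-\mu)$, and call it *common* if it comes from the first component.

Repeat the argument against false negatives with $\mu$ in place of $\mathscr D$. In step 1, require the transactions to be common. In (1), discard the terms of transactions that are not common, which can only decrease the sum. The bound on abandonment holds for all transactions, so the same estimates follow.

(b) Use Proposition 1 with $\psi=1$ and margin $2\varepsilon$. Draw the first half of the stream from $\mathscr D_Z$.

If the second half consists of empty transactions, then by property 1 every $T\in\mathcal W$ is infrequent and has positive weight under $\bar{\mathscr D}$. So, with probability at least $2/3$, the miner outputs no member of $\mathcal W$ during the first half.

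Now let each transaction of the second half be $\top$ with probability $\theta$, and empty otherwise. A support $\rho$ in $\mathcal W$ becomes $(\rho+\theta)/2$, and weights in $\mathcal W$ are halved. With probability at least $1/3$, the miner outputs no member of $\mathcal W$ during the first half and also succeeds. In that case
$$O\cap\mathcal W\subseteq X_\theta(\mathscr D_Z),\qquad\nu_Z(O)\ge\tfrac34-\tfrac{4\gamma}{1-\theta}\ge\tfrac14 .$$
The second half does not depend on $Z$. Fix it, together with the tape, so that this event is possible for a third of the $Z$. The set $O\cap\mathcal W$ is then a function of the state at the midpoint. By property 3, different $Z$ need different states, so $2^M\ge|\mathcal Z|/3$. ∎

## 4. Related works

Sampling with a biased threshold goes back to Toivonen [4]. It has been refined through the VC-dimension [5], also for truly frequent itemsets [6]. Like [1], these works bound the number of transactions to read, and they keep all those they read. Counter-based miners [7,8] instead store candidate patterns. For such miners, Yu et al. [8] argue that avoiding false positives is the cheaper option. When reported patterns need not be stored, Theorems 1 and 3 give the opposite ordering in the worst case, for long patterns and streams of polynomial length.

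The closest lower bounds are those of Liberty, Mitzenmacher, Thaler and Ullman [2]; see also [9,10], and [11] for worst-case streams. For inverse polynomial $\varepsilon$ and large enough $k$, they show that a sketch estimating all $k$-itemset supports needs order $dk\log(d/k)/\varepsilon^2$ bits, up to an iterated logarithm. They note that this logarithm can be removed when $\varepsilon>d^{-1/2}$. Theorem 5(b) is a bound of this kind, because the drift forces the miner to hold a sketch. Sketch bounds do not apply to Definition 1 on stationary streams, and Theorem 2 goes below them. We know of no earlier tight tradeoff between storage and stream length for listing frequent patterns, nor of a separation of itemsets from sequences in this model. The memory–sample bounds initiated by Raz [12] concern a different task, that of identifying one hidden parameter.

Several ingredients are borrowed.

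- Theorem 1 is a simple consequence of the partitioning idea of [3].
- Random intersections of transactions were used by Shah and Meinshausen [13]. Shrinking the universe until the remaining sets are sparse appears in [14], and in the learning algorithm of Diakonikolas, Kane and Ren [15]. The logarithm in (1) is in the spirit of Catoni's estimator [16].
- The sign items of the Appendix follow the amplification technique of [2]. Encoding data through products of columns goes back to [17].
- Counting batches resembles the richness method of [18]. The subsequence construction is an OR gadget of the kind used in [19].

The additions here are the reweighting that keeps the $1/\varepsilon^2$ dependence, and a hard family whose overlap is exponentially small while its size matches the upper bounds.

## 5. Conclusion

Precision and recall play symmetric roles for a stored window. They do not for a miner with limited storage and append-only output. In the ranges of Theorems 1, 3 and 4, perfect recall has nearly linear cost in $d$. Perfect precision costs a full window for sequences, and a fraction $\Theta(\log\log n/\log n)$ of a window for itemsets.

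Our lower bounds are worst-case, their constants are far from optimized, and the hard distributions have very many frequent patterns. We have not determined the dependence on $\theta$ as it tends to zero, the tradeoff for short patterns with $k<\log n$, or the exact storage for perfect recall. These are natural next questions.

## Appendix A. Proof of Proposition 1

We first build tables of random keys, then a score that distinguishes any two tables, and finally transactions whose supports equal this score up to an affine change.

Besides Hoeffding's inequality, we use a standard consequence of the bounded differences inequality [20]. If a subset of a product of $\ell$ probability spaces has measure at least $1/2$, then a random point is at Hamming distance at least $j$ from it with probability at most $2e^{-j^2/(2\ell)}$.

Put $p_0=e^{-12}$ and $\eta=p_0/64$. Fix $A\ge1$ with $4e^{-A^2/4}\le\eta/8$.

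### A.1. Keys and probes

Consider the grid $[\ell]\times[q]$, with $\ell,q\ge2^{128}$. A *probe* $J\in[q]^\ell$ is identified with its $\ell$ cells $(j,J_j)$. A *key* $z$ is a random set of cells, of one of two types.

- **Type I (for itemsets).** The key is uniform among the sets of $10q$ cells. Put $\varphi(z,J)=\mathbf 1[z\cap J=\emptyset]$ and $\omega=q\ln\ell$. Two keys are *close* if they share more than $5q$ cells.
- **Type S (for sequences).** Here $q$ is the power of two in $[64\ell,128\ell)$, and the key is a uniform probe. Put $\varphi(z,J)=\mathbf 1[z\cap J\ne\emptyset]$ and $\omega=(\ell\ln\ell)/128$. Two keys are *close* if they share more than $\ell/64$ cells.

**Lemma 1.** *For both types:*

(K1) *$p=\mathbb E_z\varphi(z,J)$ does not depend on $J$, and $p\ge p_0$;*

(K2) *$\Pr_z[\varphi(z,J)\ne\varphi(z,J')]\le20\operatorname{dist}(J,J')/\ell$, where* dist *is the Hamming distance;*

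(K3) *if $z,z'$ are not close, then $\mathbb E_J[\varphi(z,J)\varphi(z',J)]\le p/16$ for uniform $J$;*

(K4) *a random key is close to a given key with probability at most $e^{-\omega}$.*

**Proof.** Each cell belongs to the key with probability at most $10/\ell$, which gives (K2).

For type I,
$$p=\prod_{j=0}^{\ell-1}\Big(1-\frac{10q}{\ell q-j}\Big)\ge(1-11/\ell)^\ell\ge e^{-12}.$$
Keys that are not close cover at least $15q$ cells. A uniform probe avoids these with probability at most $e^{-15}\le p/16$. The probability in (K4) is at most $2^{10q}(10/\ell)^{5q}\le\ell^{-q}$.

For type S, let $f=\ell/q\in(1/128,1/64]$. Then $p=1-(1-1/q)^\ell\ge f/2$. A probe that meets two keys meets a common cell, or else two cells with different first coordinates. For keys that are not close, this has probability at most $f/64+f^2\le p/16$. The probability in (K4) is at most $2^\ell q^{-\ell/64}\le e^{-\omega}$. ∎

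### A.2. A large family of tables

Let $K=\lceil4\kappa\rceil$, let $u$ be a power of two, and let $s=u^K$. Let $H$ be a Hadamard matrix of order $u$. For $t,v\in[u]^K$, put $\chi_t(v)=\prod_{l=1}^KH(t_l,v_l)$. For uniform $v$, the functions $\chi_t$ are orthonormal.

Take $h\le\ell$ and a multiple $g$ of $h$, and assume that
$$g\ge C_1(\ell\ln q+h\ln s) \tag{2}$$
for a large absolute constant $C_1$. Split $[g]$ into $h$ equal blocks, and let $\beta(i)$ be the block of $i$. On $\mathbb R^g$ we use the normalized product $\langle y,y'\rangle=g^{-1}\sum_iy_iy_i'$.

A *table* is an array of keys $Z=(z_{it})$, with $i\in[g]$ and $t\in[u]^K$. A *query* is a pair $(J,v)$, where $J$ is a probe and $v=(v_1,\dots,v_h)$ with each $v_\beta\in[u]^K$. Given signs $\xi_{it}=\pm1$, define
$$y^Z_i(J,v)=\frac1{\sqrt s}\sum_t\xi_{it}\,\chi_t(v_{\beta(i)})\,\varphi(z_{it},J),\qquad G_{ZZ'}(J)=\frac1{gs}\sum_{i,t}\varphi(z_{it},J)\varphi(z'_{it},J).$$
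Orthonormality gives
$$\mathbb E_v\langle y^Z,y^{Z'}\rangle=G_{ZZ'}(J). \tag{3}$$

Call $Z$ *regular* if the following hold for all $J$, $J'$ and $v$:

(T1) $|G_{ZZ}(J)-p|\le\eta/(2A\sqrt s)$;

(T2) $g^{-1}\sum_i(y_i^Z)^2\,\mathbf 1[|y^Z_i|>A]\le\eta$;

(T3) the fraction of pairs $(i,t)$ with $\varphi(z_{it},J)\ne\varphi(z_{it},J')$ is at most $20\operatorname{dist}(J,J')/\ell+\eta$.

Call two tables *far* if their keys are close in at most a fraction $p/16$ of the positions.

**Lemma 2.** *For some choice of the signs, there is a set $\mathcal Z$ of pairwise far regular tables with $|\mathcal Z|\ge\frac12\exp(p_0\,\omega gs/32)$.*

**Proof.** Draw all keys and signs independently, the signs uniformly. Fix $J$, $J'$ and $v$. By Hoeffding's inequality with (K1) and (K2), condition (T1) fails with probability at most $2e^{-g\eta^2/(2A^2)}$, and (T3) fails with probability at most $e^{-2g\eta^2}$.

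Given the keys, the $y_i$ are independent and satisfy $\Pr[|y_i|>x]\le2e^{-x^2/2}$. Integrating this tail gives
$$\mathbb E\exp\big(\tfrac14y_i^2\,\mathbf 1[|y_i|>A]\big)\le1+4e^{-A^2/4}\le1+\eta/8 .$$
So (T2) fails with probability at most $e^{-g\eta/8}$.

By (2), there are at most $e^{2g/C_1}$ triples $(J,J',v)$. For $C_1$ large, a union bound shows that the table is regular with probability at least $1/2$. Fix signs for which this remains true.

By (K4), a random table fails to be far from a given one with probability at most
$$2^{gs}e^{-\omega gsp/16}\le e^{-p_0\omega gs/32}.$$
Let $\mathcal Z$ be a maximal set of pairwise far regular tables. Every regular table fails to be far from some member of $\mathcal Z$, which gives the bound. ∎

### A.3. Witnesses

Let $[y]$ denote $y$ clipped coordinatewise to $[-A,A]$. A *witness* for $Z$ is a random triple $(\sigma,J,v)$ drawn as follows. The query $(J,v)$ is uniform. Given the query, the signs $\sigma_1,\dots,\sigma_g$ are independent, with means $[y_i^Z]/(2A)$. Every triple has positive probability, and this probability is at most $q^{-\ell}s^{-h}$.

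The *score* of a triple in a table $Z'$ is
$$\Gamma_{Z'}=2A\sqrt s\,\big(G_{Z'Z'}(J)-p\big)+2A\langle\sigma,y^{Z'}\rangle .$$

**Lemma 3.** *There is an absolute $c_2>0$ such that, for distinct $Z,Z'\in\mathcal Z$ and a witness for $Z$,*
$$\Pr[\Gamma_Z<3p/4]\le4e^{-c_2h},\qquad\Pr[\Gamma_{Z'}>2p/5]\le4e^{-c_2h}.$$

**Proof.** First let $Z'$ be any member of $\mathcal Z$, possibly $Z$ itself. Write $y=y^Z$ and $y'=y^{Z'}$. By (T1), the first term of $\Gamma_{Z'}$ has absolute value at most $\eta$. By (T2),
$$2A\,|\langle\sigma,y'-[y']\rangle|\le2\eta .$$
Given $J$, the variable $2A\langle\sigma,[y']\rangle$ is an average of $h$ independent terms in $[-2A^2,2A^2]$, one for each block. Its mean is $\mathbb E_v\langle[y],[y']\rangle$. It deviates from this mean by more than $\eta$ with probability at most $2e^{-h\eta^2/(8A^4)}$.

In each coordinate,
$$|y_iy_i'-[y_i][y_i']|\le y_i^2\,\mathbf 1[|y_i|>A]+y_i'^2\,\mathbf 1[|y'_i|>A].$$
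So by (T2) and (3), the mean is within $2\eta$ of $G_{ZZ'}(J)$. Altogether,
$$\Pr\big[\,|\Gamma_{Z'}-G_{ZZ'}(J)|>6\eta\,\big]\le2e^{-h\eta^2/(8A^4)}. \tag{4}$$
For $Z'=Z$, condition (T1) and (4) give the first claim, since $p-7\eta\ge3p/4$.

Now let $Z'\ne Z$. The tables are far, so (K3) gives $\mathbb E_JG_{ZZ'}(J)\le p/8$. Hence $G_{ZZ'}\le p/4$ on at least half of the probes. Except with probability $2e^{-\ell\eta^2/3200}$, the probe $J$ is within distance $\eta\ell/40$ of one of these. Applying (T3) to both tables then gives $G_{ZZ'}(J)\le p/4+3\eta$. The second claim follows from (4), since $p/4+9\eta\le2p/5$ and $\ell\ge h$. ∎

### A.4. Transactions and patterns

We represent each triple $(\sigma,J,v)$ by a pattern. We also build one transaction, called a *row*, for each $(i,t,\tau)$ with $\tau\in\{\pm1\}^K$. Both consist of a header and a body.

*Headers.* These are sets of items of two kinds.

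- There are $k_1$ bundles of $2^a$ *sign items*, where $k_1a\ge g$. The items of a bundle are labeled by $\{\pm1\}^a$. Each $i\in[g]$ is assigned its own pair consisting of a bundle and a label coordinate.
- There are $hKu$ *selector items* $(\beta,l,j)\in[h]\times[K]\times[u]$.

The header of a pattern has one item from each bundle, chosen so that the labels spell $\sigma$. Unassigned coordinates are set to $+1$. It also has the $hK$ items $(\beta,l,v_{\beta,l})$.

The header of the row $(i,t,\tau)$ has all items except the following:

- the items of the bundle of $i$ whose coordinate assigned to $i$ differs from $\xi_{it}\tau_1\cdots\tau_K$;
- the items $(\beta(i),l,j)$ with $H(t_l,j)\ne\tau_l$.

Fix $(i,t)$ and a pattern. Exactly one $\tau$ gives a row containing the selector items of the pattern. That row contains the whole pattern header if and only if $\sigma_i=\xi_{it}\chi_t(v_{\beta(i)})$.

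*Bodies for itemsets.* Use keys of type I, and add one item for each grid cell. The body of a pattern is $J$. The body of a row is the complement of $z_{it}$ in the grid. The first is contained in the second exactly when $\varphi(z_{it},J)=1$. Let $\top$ be the set of all items.

*Bodies for sequences.* Use keys of type S and the alphabet $\{0,1,\#,\diamond\}$. To write a header, go through all header items in a fixed order, writing $1\diamond$ for an item that is present and $\diamond$ for one that is absent. The body follows the header and contains no $\diamond$. All words have the same number of letters $\diamond$, so these must be matched in order. Thus a pattern is a subsequence of a row exactly when the headers are included as sets and the pattern body is a subsequence of the row body.

Write the elements of $[q]$ as binary words of length $\log_2q$. They are all subsequences of $V=(01)^{\log_2q}$. The bodies of a pattern and of a row with key $z$ are
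$$J_1\#\,J_2\#\cdots J_\ell\#\,\#\qquad\text{and}\qquad z_1\#V\#\;z_2\#V\#\cdots z_\ell\#V\# .$$
We claim that the first is a subsequence of the second exactly when $\varphi(z,J)=1$.

Suppose $J_j=z_j$. Match $J_1\#,\dots,J_{j-1}\#$ to the first $j-1$ copies of $V\#$, and match $J_j\#$ to $z_j\#$. Then match $J_{j+1}\#,\dots,J_\ell\#$ to copies $j,\dots,\ell-1$ of $V\#$. The last $\#$ remains available.

Conversely, suppose $J_j\ne z_j$ for all $j$. We show by induction that the $j$th letter $\#$ of the pattern is matched to a $\#$ of rank at least $2j$. The induction hypothesis gives rank at least $2j-1$. Equality would make $J_j$ a subsequence of $z_j$, a different word of the same length. So rank $2\ell$ is reached after $\ell$ steps, and the last $\#$ cannot be matched. This proves the claim. Let $\top$ be the full header followed by $(V\#)^\ell\#$.

*Supports.* In both languages, let $\mathcal W$ be the set of patterns just defined. They generalize $\top$. They are distinct and have equal size, so none generalizes another. The fraction of the rows of $Z$ that contain the pattern of $(\sigma,J,v)$ is
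$$\frac{2^{-K}}{gs}\sum_{i,t}\varphi(z_{it},J)\,\frac{1+\sigma_i\xi_{it}\chi_t(v_{\beta(i)})}{2}=2^{-K-1}\Big(p+\frac{\Gamma_Z}{2A\sqrt s}\Big). \tag{5}$$

Let $\nu_Z$ be the law of the pattern of a witness for $Z$. Put
$$\alpha=\min\Big\{\theta,\frac{1-\theta}2\Big\},\qquad\zeta=\frac{\alpha2^{-K-1}}{2A\sqrt s},\qquad\alpha'=\theta-\alpha2^{-K-1}p-\frac{\zeta p}2\in[0,\theta].$$
The distribution $\mathscr D_Z$ draws a uniform row with probability $\alpha$, draws $\top$ with probability $\alpha'$, and otherwise draws from $\nu_Z$. The last case has probability at least $(1-\theta)/2$. By (5), the support of $T\in\mathcal W$ under $\mathscr D_Z$ is
$$\rho_Z(T)=\theta+\zeta\,\big(\Gamma_Z(T)-p/2\big)+(1-\alpha-\alpha')\,\nu_Z(T). \tag{6}$$

Choose $u$ as the largest power of two for which $\zeta p_0/4\ge\varepsilon$. This is possible when $c_0$ is small, and it gives $s=\Theta(\varepsilon^{-2})$ with $s\le\varepsilon^{-2}$. Choose $h=\lceil C_2\psi\rceil$, with $C_2=C_2(\theta,\kappa)$ so large that
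$$h\ge2^{128},\qquad4e^{-c_2h}\le e^{-\psi}/4,\qquad2^{-h}/s<\zeta p_0/10 .$$
The last condition gives $\nu_Z(T)<\zeta p/10$ for every $T$.

By (6), a score of at least $3p/4$ gives support at least $\theta+\varepsilon$. A score of at most $2p/5$ gives support less than $\theta$. Lemma 3 now yields properties 2 and 3 of Proposition 1. Property 1 follows from the definition of $\mathscr D_Z$ and the bound
$$\rho_Z(T)\le\alpha'+\alpha2^{-K}+\zeta p/10<2\theta .$$

### A.5. Choice of the sizes

It remains to fit the construction into the two languages and to verify (2). The assumption on $\varepsilon$ gives
$$\ln s\le2\kappa\ln(d/\psi),\qquad u\le(d/\psi)^{1/2}.$$
So the number of selector items is $hKu\le2C_2K\sqrt{d\psi}\le d/10$ when $c_0$ is small.

*Itemsets.* Take
$$k_1=\lfloor k/6\rfloor,\qquad a=\lfloor\log_2(2d/k)\rfloor,\qquad\ell=h,\qquad q=\lfloor d/(3h)\rfloor,$$
and let $g$ be the largest multiple of $h$ not exceeding $k_1a$. There are at most $d/3$ sign items and at most $d/3$ cells, so $d$ items suffice.

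Since $h\le2C_2c_0k$, a small $c_0$ ensures that $q\ge2^{128}$, that $g=\Theta(\Lambda)$, and that the pattern size $k_1+hK+h$ is at most $k$. The function $x\ln(d/x)$ increases for $x\le d/e$, so
$$\ell\ln q+h\ln s\le2C_2(1+2\kappa)\,c_0k\ln\frac d{c_0k}.$$
This is $O(c_0\log(1/c_0))\,\Lambda$, which gives (2) for small $c_0$. By Lemma 2,
$$\ln|\mathcal Z|=\Omega(gs\,q\ln h)=\Omega\Big(\frac{d\Lambda\ln(2\psi)}{\varepsilon^2\psi}\Big).$$

*Sequences.* Take $a=1$, and let $g=k_1$ be the largest multiple of $h$ not exceeding $d/20$. Take $\ell=\lfloor c_3d/\ln d\rfloor$ for a small constant $c_3=c_3(\kappa)$. Then choose $c_0$ so small that $h\le\ell$ and $g\ge d/40$; this also forces $d$ to be large.

There are at most $d/5$ header items, so a header has at most $2d/5$ letters. A body has at most $\ell(3\log_2q+2)\le d/2$ letters. All words therefore belong to $\mathcal S(d)$. Moreover,
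$$\ell\ln q+h\ln s\le(1+2\kappa)c_3d,$$
which gives (2) for small $c_3$. Finally $\omega=\Theta(d)$, and Lemma 2 gives $\ln|\mathcal Z|=\Omega(\omega gs)=\Omega(d^2/\varepsilon^2)$. ∎
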